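\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\out}{\mathrm{out}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\title{Admissible Strategies in Turn-Based Games:\\
A Short Proof of Faella's Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study two-player turn-based games on graphs, with perfect information,
pure strategies and an arbitrary win/lose goal. Faella proved that a
strategy is admissible exactly when it is both strongly winning and
cooperatively strongly winning. We give a direct proof that treats the two
properties together and never asks which histories are winning. One
direction is a chain of inequalities; the other reads both properties off
a single comparison of two strategies.

The same argument characterizes admissibility for arbitrary real payoffs.
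We also give a one-step diagonal proof of Faella's theorem that a goal with
positional winning strategies in all finite games has positional subgame
perfect strategies in all finite games.
\end{abstract}

\section{Introduction}

In a game on a graph, two players move a token along the edges forever,
and Player~1 wins if the resulting path meets a given goal. Such games model
a controller facing its environment. The controller is often unable to
guarantee the goal, and it should then still profit from any help or mistake
of the environment. Faella~\cite{Fae08,Fae09} examined several ways to make
this demand precise. This paper simplifies the proof of his main theorem,
and that of a companion theorem on memory. Throughout, games are turn-based
with perfect information, and strategies are pure.

\subsubsection{Best-effort strategies.}

A strategy is \emph{admissible} if no other strategy does at least as well
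against every adversary and better against some. For win/lose goals,
Theorem~2 of~\cite{Fae08} reduces this property to two requirements on each
history that the strategy can produce. If victory can be forced from that
history, the strategy must force it. If victory is possible at all, the
strategy must keep it possible.

The proof in~\cite{Fae08} consists of three arguments. For sufficiency, it
determines the winning status of the history where two strategies split and
of two of its successors, using a lemma on prefixes of winning paths, and
then assembles an adversary from three strategies. For necessity, it argues
by contradiction once for each requirement, each time building a new
strategy and checking both clauses of dominance. An equivalent form of the
theorem, which gives each history one of three values, goes back to
Berwanger~\cite{Ber07}; see also~\cite{BRS14,BGRS17,ADR21}. Brenguier,
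P\'erez, Raskin and Sankur~\cite{BPRS16} extend the characterization to real
payoffs, assuming that worst-case optimal strategies exist. Their proof
distinguishes two cases in each direction, according to the values of the
history.

Our proof does not classify histories. We read the two requirements as
inequalities between the worst results, and between the best results, of two
strategies. Sufficiency follows by chaining these inequalities. For
necessity, no dominance has to be verified. An admissible strategy either
ties with a rival against every adversary, or wins once where the rival
loses. If the two strategies differ only from the given history onwards,
either alternative gives both inequalities at once.

The earlier proofs are elementary too, and we keep two of their devices:
changing a strategy from one history onwards, and examining the history where
two strategies split~\cite{Ber07,Fae08}. The worst and best results of a
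strategy are the antagonistic and cooperative values of~\cite{BPRS16}.
Comparing them at a split is also known~\cite{BPRS16,BJPRV18}, and it is the
idea behind Li's obvious dominance~\cite{Li17}. Our contribution is to remove
the case analysis around these devices. The resulting argument also gives the
characterization of~\cite{BPRS16} in a few more lines.

\subsubsection{Memory.}

Theorem~3 of~\cite{Fae08} concerns goals for which every finite game has a
positional winning strategy. It states that this strategy can be chosen to
win from every winning history. The original proof attaches copies of all
winning histories to the graph, one at a time, and shows that an associated
infinite sequence of strategies stabilizes. We keep Faella's operation of
attaching a history, but attach only one for each positional strategy. A
single finite game then replaces both the sequence and the convergence
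argument.

\section{Definitions}

We use the model of~\cite{Fae08}. A \emph{game} $G=(S_1,S_2,\delta,C,F)$ has
a finite set of states $S$, partitioned into the states $S_1$ of Player~1 and
$S_2$ of Player~2; edges $\delta\subseteq S\times S$, at least one leaving
each state; a coloring $C:S\to\mathbb{N}$; and a \emph{goal}
$F\subseteq\mathbb{N}^\omega$. Nothing is assumed about $F$, and the
finiteness of $S$ is used only in Section~\ref{sec-memory}.

A \emph{history} is a nonempty finite path, and a \emph{play} is an infinite
path. A path \emph{extends} each of its prefixes, itself included. The
\emph{value} $\val(\pi)$ of a play $\pi$ is $1$ if its color sequence is in
$F$, and $0$ otherwise.

\subsubsection{Strategies.}

A \emph{strategy} maps each history to a successor of its last state. It is
\emph{positional} if that state alone determines the choice. Let
$\Out(h,\sigma)$ be the set of plays that extend the history $h$ and in which,
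from $h$ onwards, Player~1 moves according to $\sigma$.

An \emph{adversary} is a pair $e=(s,\tau)$ of an initial state and a strategy
for Player~2. We write $\out(\sigma,e)$ for the play that $\sigma$ and $\tau$
produce from $s$, and $\val(\sigma,e)$ for its value. A history is
\emph{consistent} with $\sigma$ if it is a prefix of some $\out(\sigma,e)$.

An adversary \emph{follows} a play $\pi$ if it starts at the first state of
$\pi$ and, at each prefix of $\pi$ ending in $S_2$, chooses the next state of
$\pi$. Let $h$ be consistent with $\sigma$ and let $\pi\in\Out(h,\sigma)$.
All moves of Player~1 along $\pi$ are then those of $\sigma$, so
$\out(\sigma,e)=\pi$ whenever $e$ follows $\pi$. Thus, for $h$ consistent
with $\sigma$,
\begin{equation}\label{eq-out}
\Out(h,\sigma)=\{\out(\sigma,e)\mid
   e \text{ is an adversary and } \out(\sigma,e)\text{ extends } h\}.
\end{equation}

\subsubsection{Dominance.}

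A strategy $\sigma'$ \emph{dominates} $\sigma$ if
$\val(\sigma,e)\le\val(\sigma',e)$ for every adversary $e$, with strict
inequality for at least one. A strategy that no strategy dominates is
\emph{admissible}.

\subsection{Good Strategies}

Let $\lo(h,\sigma)$ and $\hi(h,\sigma)$ be the least and the greatest value
of a play in $\Out(h,\sigma)$. The strategy $\sigma$ is \emph{winning from
$h$} if $\lo(h,\sigma)=1$, and \emph{cooperatively winning from $h$} if
$\hi(h,\sigma)=1$. A history is (cooperatively) winning if some strategy is
(cooperatively) winning from it. States count as histories of length one.
We call a strategy
\begin{itemize}
\item \emph{winning} if it is winning from each winning state;
\item \emph{subgame perfect} if it is winning from each winning history;
\item \emph{strongly winning} if it is winning from each winning history
consistent with it;
\item \emph{cooperatively strongly winning} if it is cooperatively winning
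from each cooperatively winning history consistent with it.
\end{itemize}
In symbols, the last two definitions say, respectively, that for every $h$
consistent with $\sigma$ and every strategy $\sigma'$,
\begin{align}
\lo(h,\sigma')&\le\lo(h,\sigma), \tag{L}\label{eq-lo}\\
\hi(h,\sigma')&\le\hi(h,\sigma). \tag{H}\label{eq-hi}
\end{align}

\section{Comparing Winning Criteria}

We first prove the main theorem, and then see what its proof gives when
plays may have more than two values.

\subsection{Admissible Strategies}

\begin{theorem}[Faella]\label{thm-main}
In every game, the admissible strategies are exactly those that are both
strongly winning and cooperatively strongly winning.
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
Let $\sigma$ have both properties, and let $\sigma'$ do at least as well as
$\sigma$ against every adversary. We show that
$\val(\sigma',e)\le\val(\sigma,e)$ for every $e$. We may assume that the
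plays $\out(\sigma,e)$ and $\out(\sigma',e)$ differ. As the adversary is the
same, their longest common prefix $h$ ends in $S_1$, and
$\sigma(h)\ne\sigma'(h)$.

Any $\pi\in\Out(h,\sigma)$ and $\pi'\in\Out(h,\sigma')$ split at this move of
Player~1, so a single adversary follows both, and hence
$\val(\pi)\le\val(\pi')$. That is,
\begin{equation}\label{eq-split}
\hi(h,\sigma)\le\lo(h,\sigma').
\end{equation}
Therefore
\[
\val(\sigma',e)\le\hi(h,\sigma')
\overset{\eqref{eq-hi}}{\le}\hi(h,\sigma)
\overset{\eqref{eq-split}}{\le}\lo(h,\sigma')
\overset{\eqref{eq-lo}}{\le}\lo(h,\sigma)
\le\val(\sigma,e).
\]

\emph{Necessity.}
Let $\sigma$ be admissible, $h$ consistent with $\sigma$, and $\sigma'$ any
strategy. To prove \eqref{eq-lo} and \eqref{eq-hi}, we may assume that
$\sigma'$ agrees with $\sigma$ on the histories that do not extend $h$, since
these do not affect $\Out(h,\sigma')$. Then $h$ is consistent with $\sigma'$,
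and against any adversary the two strategies produce plays that are equal or
both extend $h$.

If $\val(\sigma,e)=\val(\sigma',e)$ for all $e$, then \eqref{eq-lo} and
\eqref{eq-hi} are equalities by \eqref{eq-out}. Otherwise, since $\sigma'$
does not dominate $\sigma$, some $e$ has $\val(\sigma,e)>\val(\sigma',e)$.
These two plays differ, so both extend $h$. Hence $\lo(h,\sigma')=0$ and
$\hi(h,\sigma)=1$, which give \eqref{eq-lo} and \eqref{eq-hi}.
\qed
\end{proof}

\subsection{Real Payoffs}

In this subsection only, $\val$ is an arbitrary real function on plays, and
$\lo$ and $\hi$ denote the infimum and supremum in the extended reals.
Dominance is defined as before.

Conditions \eqref{eq-lo} and \eqref{eq-hi} are no longer necessary. Suppose
that Player~1 can either take payoff $1$ or let Player~2 choose between $0$
and $2$. Both options are admissible, but the first violates \eqref{eq-hi}
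and the second violates \eqref{eq-lo}. However, the proof above used the
restriction to two values only in its last sentence, and the rest of it gives
the following.

\begin{proposition}\label{prop-real}
With real payoffs, $\sigma$ is admissible if and only if, for every $h$
consistent with $\sigma$ and ending in $S_1$, and every strategy $\sigma'$,
\begin{equation}\label{eq-real}
\hi(h,\sigma)\le\lo(h,\sigma')
\quad\Longrightarrow\quad
\hi(h,\sigma')\le\lo(h,\sigma).
\end{equation}
\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{thm-main}. For sufficiency,
\eqref{eq-split} is the premise of \eqref{eq-real}, so
$\val(\sigma',e)\le\hi(h,\sigma')\le\lo(h,\sigma)\le\val(\sigma,e)$.
For necessity, if $\sigma$ and $\sigma'$ always tie, then they have the same
$\lo$ and $\hi$ at $h$, so the two sides of \eqref{eq-real} are the same
inequality. Otherwise some $e$ has
$\hi(h,\sigma)\ge\val(\sigma,e)>\val(\sigma',e)\ge\lo(h,\sigma')$, so the
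premise is false.
\qed
\end{proof}

The argument is unchanged if all adversaries must start from one fixed state,
as in~\cite{BPRS16}. To recover Theorem~11 of that paper, assume, as it does,
that $a(h)=\sup_{\sigma'}\lo(h,\sigma')$ is attained for every $h$. Let $b(h)$
be the supremum of $\hi(h,\sigma')$ over the strategies $\sigma'$ attaining
it. If $\hi(h,\sigma)>a(h)$, the premise of \eqref{eq-real} never holds.
Otherwise it holds for every $\sigma'$ attaining $a(h)$, and \eqref{eq-real}
forces
\[
a(h)\le b(h)\le\lo(h,\sigma)\le\hi(h,\sigma)\le a(h).
\]
Conversely, if these quantities are equal, any $\sigma'$ satisfying the
premise attains $a(h)$, so $\hi(h,\sigma')\le b(h)=\lo(h,\sigma)$. Thus
\eqref{eq-real} holds for all $\sigma'$ exactly when $\hi(h,\sigma)>a(h)$ or
$\lo(h,\sigma)=\hi(h,\sigma)=a(h)=b(h)$, which is the condition
of~\cite{BPRS16}.

\section{Memory}\label{sec-memory}

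We return to win/lose goals. A goal is \emph{positional} if every finite game
with that goal has a positional winning strategy. The chains in the next
proof are those of the \emph{detach} operation of~\cite{Fae08}.

\begin{theorem}[Faella]\label{thm-memory}
A goal $F$ is positional exactly when every finite game with goal $F$ has a
positional subgame perfect strategy.
\end{theorem}

\begin{proof}
Subgame perfect strategies are winning, which gives one direction. For the
other, let $G$ be a finite game with goal $F$ and no positional subgame
perfect strategy. We build a finite game $G'$ with goal $F$ and no positional
winning strategy.

For each positional strategy $\sigma$ of $G$, choose a winning history
$h_\sigma=s_0\ldots s_n$ from which $\sigma$ is not winning. Add to $G$ a chain
\[
t_0\to\cdots\to t_{n-1}\to s_n,
\]
where each $t_i$ is a fresh Player~2 state with the color of $s_i$. Let
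$r_\sigma$ be the first state of the chain (so $r_\sigma=s_0$ if $n=0$). There
are finitely many positional strategies, so the resulting game $G'$ is finite.

A play from $r_\sigma$ must run through the chain, showing the colors of
$h_\sigma$, and then stays in $G$. Playing $G'$ from $r_\sigma$ is therefore
the same as playing $G$ from $h_\sigma$, up to renaming this prefix. Hence
$r_\sigma$ is a winning state of $G'$, and no positional strategy that agrees
with $\sigma$ on the states of $G$ is winning from it. But every positional
strategy of $G'$ agrees with some $\sigma$ on those states, because no new
edge leaves them. So $G'$ has no positional winning strategy.
\qed
\end{proof}

\section{Conclusions}

The proof of Theorem~\ref{thm-main} shows where each feature of the model is
needed. Turn-based play with perfect information lets one adversary follow
two plays that Player~1 separates, which gives \eqref{eq-split}. Having only
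two values makes one success against a rival sufficient for both
\eqref{eq-lo} and \eqref{eq-hi}. Neither determinacy nor finiteness of the
graph is used. In Theorem~\ref{thm-memory}, by contrast, finiteness is what
allows all positional strategies to be refuted in a single finite game.

\end{document}
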